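# Fisher information lower bounds for parallel sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chewi, Gerber, Lee and Lu proved two query lower bounds for sampling from a $\beta$-log-smooth density on $\mathbb R^d$ to relative Fisher information $\varepsilon^2$, given an initialization at KL divergence $K_0$. One concerns the accuracy $\varepsilon^2=\beta d$. The other concerns $K_0=1$, and its hard instances are solved by one polynomial batch of queries. We show that $\widetilde\Omega(\beta K_0/\varepsilon^2)$ *adaptive rounds* are necessary, even with polynomially many queries per round. This holds for all $K_0$ and $\varepsilon$, in every dimension above a polylogarithmic threshold, and it is optimal up to logarithmic factors. The proof combines a random layered graph, which forces every algorithm to move diffusively, with a smooth binary counter, which chains many copies of the graph in a small space.

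**Keywords:** adaptive complexity, Fisher information, non-log-concave sampling, sampling lower bound, stationary point

## 1 Introduction

Can parallel queries speed up non-log-concave sampling? Let $\pi\propto\exp(-V)$ be a density on $\mathbb R^d$, where $V$ is only known to be $\beta$-smooth. Balasubramanian et al. (2022) proposed the goal of producing a sample whose law $\mu$ satisfies
$$\mathsf{FI}(\mu\,\|\,\pi):=\mathbb E_\mu\|\nabla\log(\mu/\pi)\|^2\le\varepsilon^2 .$$
If $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$, the time-averaged Langevin diffusion started from $\mu_0$ reaches this goal after $\beta K_0/\varepsilon^2$ time steps of length $1/\beta$. We ask whether these steps have to be taken one after another.

The first lower bounds in this framework are due to Chewi, Gerber, Lee and Lu (2023), henceforth CGLL. For $\varepsilon^2=\beta d$ and $\widetilde\Omega(K_0^{2/3})\le d\le\widetilde O(K_0)$, they proved that $\Omega(K_0/d)$ queries are needed, using the optimization lower bound of Carmon et al. (2020). For $K_0=1$ and large $d$, they proved that $(\beta/\varepsilon^2)^{1-o(1)}$ queries are needed, and they left the dependence on $K_0$ open. Zhou and Suzuki (2026) recently proved a lower bound under a log-Sobolev inequality, which implies that $\Omega(\beta/\varepsilon^2)$ queries are needed when $K_0=\log4$. Both small-$\varepsilon$ bounds come from an unstructured search for a hidden bump or cap, and such a search parallelizes perfectly.

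On the algorithmic side, Chewi and Wibisono (2026) obtained $\widetilde O(\sqrt d\,\beta K_0/\varepsilon^2)$ expected queries, and Chen et al. (2026) improved the dimension factor. Zhou and Sugiyama (2025) introduced the parallel problem. They gave an algorithm with $\widetilde O(1/\varepsilon^2)$ rounds, suppressing the other parameters, and proved it optimal in a particular regime of large $\varepsilon$. For well-conditioned log-concave targets, Dogariu (2026) proved that $\Omega(\log d)$ rounds are needed in total variation. We know of no earlier lower bound on rounds that grows polynomially in $1/\varepsilon$ for fixed $K_0$.

**Our contributions.** Our main result determines the number of rounds up to logarithmic factors.

**Theorem 1 (round complexity, informal).** *Suppose that an algorithm makes at most $M$ queries per round, and let $\Lambda=\log(2+M+\beta(1+K_0)/\varepsilon^2)$. In every dimension $d\gtrsim\Lambda^2$, reaching $\mathsf{FI}(\mu\,\|\,\pi)\le\varepsilon^2$ takes at least $\beta K_0/(\varepsilon^2\Lambda^{O(1)})$ rounds. For polynomially bounded $M\gtrsim1+\beta d/\varepsilon^2$, parallel Langevin Monte Carlo matches this up to logarithmic factors.*

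The formal statements are Theorem 7 and Proposition 2. The result and its proof have the following consequences.

- **Both bounds of CGLL belong to one rate, which holds for rounds.** The rate $\beta K_0/\varepsilon^2$ covers all accuracies and all initial divergences. In particular, the $\varepsilon^{-2}$ round complexity of Zhou and Sugiyama is also optimal for small $\varepsilon$, up to logarithms.
- **Polylogarithmic dimension suffices.** At $\varepsilon^2=\beta d$, the condition $d\ge\widetilde\Omega(K_0^{2/3})$ can be replaced by $d\gtrsim\log^2K_0$, at the price of a factor $\log^3K_0$. Similarly, gradient descent is nearly optimal for finding stationary points in polylogarithmic dimension, even among parallel algorithms (Corollary 4).
- **Parallelism gives no acceleration under a log-Sobolev inequality.** The number of rounds must be nearly linear in the condition number (Corollary 6).

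Our bounds lose logarithmic factors. For $M=1$, the first bound of CGLL and the bound implied by Zhou and Suzuki have no such loss in their own regimes. The second bound of CGLL also applies in dimensions below our threshold.

## 2 Notation and setting

**Notation.** The letters $c,C$ denote positive universal constants whose values may change, and $\lesssim$ hides such a constant. Matrix norms are operator norms. We write $\gamma$ for the standard Gaussian density and $\operatorname{supp}$ for closed support. A potential is $\beta$-smooth if it is $C^2$ and $\|\nabla^2V\|\le\beta$.

With $h=\sqrt{d\mu/d\pi}$, we have $\mathsf{FI}(\mu\,\|\,\pi)=4\int\|\nabla h\|^2d\pi$, which is taken to be infinite unless $h\in H^1(\pi)$. We prove functional inequalities for smooth compactly supported $h$; they extend to $H^1$ by density.

**Oracle model.** As in CGLL, the algorithm may draw free samples from some $\mu_0$ with $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$. A query at $x$ returns $(V(x),\nabla V(x))$, where $V$ is fixed only up to an additive constant. An algorithm of *width* $M$ submits at most $M$ queries in each round. It chooses them using its randomness and the answers from earlier rounds.

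**Definition (round complexity).** $\mathscr R_M(d,K_0,\varepsilon)$ is the least $R$ for which some algorithm of width $M$, using at most $R$ rounds, achieves $\mathsf{FI}(\mu\,\|\,\pi)\le\varepsilon^2$ for every $1$-smooth potential on $\mathbb R^d$ and every valid initialization.

Thus $\mathscr R_1$ is the query complexity studied by CGLL. After a dilation, an algorithm as in the definition achieves $\mathsf{FI}\le\beta\varepsilon^2$ for $\beta$-smooth potentials. It also works in every smaller dimension, because we can append independent Gaussian coordinates to the target and discard them from the output, which does not increase the Fisher information. From now on,
$$\Lambda:=\log\Bigl(2+M+\frac{1+K_0}{\varepsilon^2}\Bigr).$$

Our benchmark is the following upper bound. It combines the Picard scheme of Anari, Chewi and Vuong (2024) with the analysis of Balasubramanian et al. (2022). We claim no novelty for it; see Zhou and Sugiyama (2025).

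**Proposition 2 (upper bound).** *If $M\ge C(1+d/\varepsilon^2)$, then*
$$\mathscr R_M(d,K_0,\varepsilon)\lesssim(1+K_0/\varepsilon^2)\log(2+d/\varepsilon^2).$$

*Proof.* See Appendix E. ∎

## 3 Counter construction and the first lower bound

We begin with large $\varepsilon$, where the issue is the dependence on $K_0$ in low dimension.

**Theorem 3 (first lower bound).** *For all $K_0,\varepsilon>0$, $M\ge1$ and $d\ge C\Lambda^2$,*
$$\mathscr R_M(d,K_0,\varepsilon)\ge\Bigl\lfloor\frac{cK_0}{\Lambda^3(\varepsilon^2+\Lambda)}\Bigr\rfloor .$$

*Proof.* See Appendix B. ∎

The chain constructions of Nemirovski (1994) and Carmon et al. (2020) use a new orthogonal direction for every step. We keep their principle that one hidden direction unlocks the next, but we reuse coordinates.

Place two independent hard problems on the same space. Solving the first reveals a direction in an additional block of coordinates. Moving in that direction switches the first problem off and the second one on. Solving the second reveals a direction in one more block, and moving in that direction signals completion. This doubles the number of rounds while adding only $O(\Lambda)$ coordinates. Iterating gives a binary counter, with the doubling pattern familiar from the cubes of Klee and Minty (1972).

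The resulting potential has no approximate stationary point before the count is complete, so it also gives a lower bound for optimization.

**Corollary 4 (stationary points).** *Let $N=\Delta/\varepsilon^2\ge2$ and $d\ge C\log N\cdot\log(MN)$. Suppose that, for every $1$-smooth $V$ on $\mathbb R^d$ with $V(0)-\inf V\le\Delta$, an algorithm of width $M$ finds a point with $\|\nabla V\|\le\varepsilon$ with probability at least $1/2$. Then it uses at least $\lfloor cN/\log^3N\rfloor$ rounds.*

Zhou et al. (2025) obtain $\Omega(N)$ rounds in dimension $\widetilde\Omega(N^2)$. CGLL record the conjecture that dimension $O(\log N)$ suffices for the sequential bound; see also Bubeck and Mikulincer (2020). Corollary 4 comes within logarithmic factors of that conjecture, in both the dimension and the rate.

## 4 Maze construction and the second lower bound

We next treat small $\varepsilon$ and bounded $K_0$.

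**Theorem 5 (second lower bound).** *For all $K_0,\varepsilon>0$, $M\ge1$ and $d\ge C\Lambda$,*
$$\mathscr R_M(d,K_0,\varepsilon)\ge\Bigl\lfloor\frac{c\min\{1,K_0\}}{\varepsilon^2\Lambda^3}\Bigr\rfloor .$$

*Proof.* See Appendix C. ∎

A natural attempt is to hide a mode at the end of a tube with $L$ segments. The Poincaré constant is then about $L^2$, so the sampler must reach the mode when $\varepsilon\ll1/L$. However, it can follow the tube in $L$ rounds, and this only gives a bound of order $1/\varepsilon$.

We replace the tube by a large random graph with about $L$ layers, in which every interior vertex has two edges forward and two backward. The vertices have independent random positions, so an algorithm cannot tell which edges lead forward. Each branch that it explores behaves like a random walk across the layers, and even the luckiest branch needs about $L^2/\Lambda$ steps.

Random labels and the absence of visible cycles are used in the same way in the glued-trees lower bound of Childs et al. (2003). Exposing random matchings as they are queried follows Goldreich and Ron (2002). Here the layers have equal size, so that the diffusion crosses the graph in polynomial time, and the graph is realized by a smooth density.

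**Corollary 6 (log-Sobolev targets).** *Let $\kappa\ge2$ and $d\ge C\log(M\kappa)$. Consider $1$-smooth potentials whose targets have log-Sobolev constant at most $\kappa$, with a known Gaussian initialization $\mu_0\le3\pi$. Sampling to total variation error $1/10$ with width $M$ requires at least $\lfloor c\kappa/\log^4(M\kappa)\rfloor$ rounds.*

Up to logarithms, this extends the $\Omega(\kappa)$ query bound of Zhou and Suzuki (2026) to rounds, and it matches the dependence on $\kappa$ in Anari, Chewi and Vuong (2024).

## 5 Combining the two constructions

Running a fresh maze at every step of the counter multiplies the two bounds.

**Theorem 7 (main lower bound).** *There are universal constants $c,C>0$ such that, for all $K_0,\varepsilon>0$, $M\ge1$ and $d\ge C\Lambda^2$,*
$$\mathscr R_M(d,K_0,\varepsilon)\ge\Bigl\lfloor\frac{cK_0}{\varepsilon^2\Lambda^8}\Bigr\rfloor .$$
*The bound holds even if $\mu_0$ is a known Gaussian satisfying $\mu_0\le e^{K_0}\pi$.*

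*Proof.* See Appendix D. ∎

## 6 Conclusion

Above polylogarithmic dimension and at sufficiently large polynomial width, the round complexity of approximate stationarity in sampling is $\beta K_0/\varepsilon^2$ up to logarithmic factors. We have not optimized the power of $\Lambda$, and we do not know whether some logarithmic speedup in $M$ is possible. Our results also leave open the trade-off between rounds and width in constant dimension.

## Appendix A. Preliminaries

A *gadget* is a random pair $(g,p)$ of $C^2$ functions on a Euclidean space, where $g$ is bounded and nonnegative and $0\le p\le1$. It defines the potential and target
$$V=\tfrac12\|\cdot\|^2-g,\qquad\pi\propto e^g\gamma .$$
The function $p$ marks the region that the algorithm must reach. We always initialize at $\mu_0=\gamma$, so initial samples carry no information. Note that $\gamma\le e^{\sup g}\pi$.

Fix the width $M$. A gadget is *$(T,\delta)$-hard* if every algorithm making $T$ rounds of queries to $(g,\nabla g)$ queries a point of $\operatorname{supp}p$ with probability at most $\delta$. The probability includes the randomness of the gadget. We extend algorithms arbitrarily to inconsistent answers, keeping their budgets.

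The output of a sampler can be regarded as one further query. Hence, if a sampler uses fewer than $T$ rounds, some realization of the gadget satisfies
$$\mu(\operatorname{supp}p)\le\delta.\tag{1}$$
All the analytic properties of our gadgets will hold for every realization.

We use the standard cap bound: for $\omega$ uniform on the unit sphere of $\mathbb R^D$ and a fixed unit vector $u$,
$$\mathbb P\{\langle\omega,u\rangle\ge s\}\le e^{-Ds^2/2}\qquad(s\ge0).\tag{2}$$

We also need a version of Chewi et al. (2022, Lemma 16) for a subset $\zeta$ of the coordinates:
$$\mathbb E_\mu\|\nabla_\zeta V\|^2\le\mathsf{FI}(\mu\,\|\,\pi)+2\sup\operatorname{tr}\nabla_\zeta^2V.\tag{3}$$
It follows from integration by parts and Young's inequality:
$$\int h^2\bigl(\|\nabla_\zeta V\|^2-\operatorname{tr}\nabla^2_\zeta V\bigr)d\pi=2\int h\langle\nabla_\zeta h,\nabla_\zeta V\rangle\,d\pi\le\frac12\int h^2\|\nabla_\zeta V\|^2d\pi+2\int\|\nabla h\|^2d\pi .$$

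In the proofs of Theorems 3, 5 and 7, we set $D=\lceil A\Lambda\rceil$ for a sufficiently large universal constant $A$.

## Appendix B. Proofs for the first lower bound

### B.1 Proofs of Theorem 3 and Corollary 4

**Lemma 8 (counter construction).** *Let $(g_0,p_0)$ be a $(T_0,\delta_0)$-hard gadget on $\mathbb R^{d_0}$ with $g_0\le\ell^2$, where $\ell>0$. Suppose that $G_0$ and $B_0$ bound the norms of the gradient and Hessian of $g_0+\theta p_0$ for all $\theta\in[0,16\ell^2]$. For all integers $k,D\ge1$, there is a gadget $(g,p)$ in the variables $(x,\zeta)\in\mathbb R^{d_0}\times\mathbb R^{2kD}$, built from $2^k$ independent copies of $(g_0,p_0)$, with the following properties.*

**(C.1)** *(size) $g\le21k\,2^k\ell^2$.*

**(C.2)** *(smoothness) $\|\nabla^2V\|\le B_0+C(G_0/\ell+k^2)$ and $\operatorname{tr}\nabla_\zeta^2V\le Ck^2D$.*

**(C.3)** *(progress) Each $\zeta$ measurably selects at most one of the copies. If it selects $(g_\zeta,p_\zeta)$, then $g(\cdot,\zeta)=g_\zeta+\theta p_\zeta+\mathrm{const}$ for some $\theta\ge0$. Whenever $p(x,\zeta)<1$ and $\|\nabla_\zeta V(x,\zeta)\|<\ell/4$, a copy is selected and $p_\zeta(x)<1$.*

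**(C.4)** *(hardness) The gadget is $(T,\delta)$-hard, where*
$$T=2^k(T_0+1)-1,\qquad\delta=2^k\bigl(\delta_0+2k(T_0+1)Me^{-D/72}\bigr).$$

*Proof of Theorem 3.* Apply the lemma to the trivial gadget $d_0=0$, $g_0=0$, $p_0=1$, for which $T_0=\delta_0=G_0=B_0=0$. Put $\ell^2=A'D^2(D+\varepsilon^2)$ with $A'$ a large constant. Let $k$ be the largest integer such that
$$21D\,2^k\ell^2\le K_0.\tag{4}$$
If $k<1$, the claimed bound is zero for small enough $c$. Otherwise $2^k\le e^\Lambda$, so $k\le2\Lambda\le D$ and the dimension is $O(\Lambda^2)$. By (C.1), $\gamma\le e^{K_0}\pi$. By (C.2), $V$ is $\beta$-smooth with $\beta=CD^2$. For large $A$, (C.4) holds with $\delta<1/2$.

Suppose that $\mathsf{FI}(\mu\,\|\,\pi)\le\beta\varepsilon^2$. Since $p_0=1$, (C.3) gives $\|\nabla V\|\ge\ell/4$ on $\{p<1\}$. By (3) and Markov's inequality,
$$\mu\{p<1\}\le\frac{16(\beta\varepsilon^2+CD^3)}{\ell^2}<\frac12$$
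for large $A'$. This is incompatible with (1). A successful sampler therefore uses at least $2^k-1\gtrsim K_0/(D^3(D+\varepsilon^2))$ rounds. ∎

*Proof of Corollary 4.* Use the same construction with $\ell=1$ and $D=\lceil A\log(MN)\rceil$. The potential is $Ck^2$-smooth, satisfies $V(0)-\inf V\le21k2^k$, and has gradient norm at least $1/4$ outside $\operatorname{supp}p$.

Rescale its argument and its values so that it is $1$-smooth and the gradient threshold is $2\varepsilon$. The initial gap is then at most $Ck^32^k\varepsilon^2$. Take the largest $k\ge1$ for which this is at most $\Delta$; if there is none, the claim is trivial. Then $k\lesssim\log N$ and $2^k\gtrsim N/\log^3N$. Property (C.4), with $\delta<1/2$, completes the proof. ∎

### B.2 The construction

Fix smooth nondecreasing functions $a:\mathbb R\to[0,1]$ and $q:\mathbb R\to[0,4]$ such that

- $a=0$ on $(-\infty,\frac13]$ and $a=1$ on $[\frac12,\infty)$;
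- $q=0$ on $(-\infty,\frac16]$ and $q'\ge4$ on $[\frac13,\frac12]$.

For a unit vector $\omega\in\mathbb R^D$, put
$$\tau_\omega(u)=\frac{\langle\omega,u\rangle}{\sqrt{1+\|u\|^2}}\in(-1,1).$$
As in Carmon et al. (2020), the denominator removes any advantage from queries of large norm. The gradient and Hessian of $\tau_\omega$ are bounded by universal constants.

Let $\ell_j^2=2^j\ell^2$ and $H_j=(20j+1)\ell_j^2$. The gadget of level $0$ is $(g_0,p_0)$. To build level $j$, take independent gadgets $(g_-,p_-)$ and $(g_+,p_+)$ of level $j-1$, both in a variable $y$. Add variables $z,z'\in\mathbb R^D$, draw independent uniform unit vectors $\omega,\omega'$, and set
$$t=\tau_\omega(z/\ell_j),\qquad t'=\tau_{\omega'}(z'/\ell_j).$$
Define
$$\begin{aligned}
f_-&=g_-(y)+4\ell_j^2(1+t)\,p_-(y),\\
f_+&=g_+(y)+4\ell_j^2(1+t')\,p_+(y)+H_{j-1}+8\ell_j^2,\\
g&=(1-a(t))f_-+a(t)f_++\ell_j^2q(t),\qquad p=a(t').
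\end{aligned}\tag{5}$$
The gadget of Lemma 8 is the one of level $k$, and $\zeta$ collects all the added variables.

### B.3 Proofs of Properties (C.1) and (C.2)

If $0\le g_\pm\le H_{j-1}$, then
$$0\le f_-\le H_{j-1}+8\ell_j^2\le f_+\le2H_{j-1}+16\ell_j^2.\tag{6}$$
Hence $0\le g\le2H_{j-1}+20\ell_j^2=H_j$, which proves (C.1) by induction.

Call $f=g+\theta p$ a *tilted function of level $j$* if $(g,p)$ has level $j$ and $0\le\theta\le16\ell_j^2$. Let $G_j$ and $B_j$ bound the gradients and Hessians of all such functions. For fixed $(z,z')$, formula (5) expresses $f$ as a constant plus a convex combination of tilted functions of level $j-1$. Therefore $\|\nabla_yf\|\le G_{j-1}$ and $\|\nabla_y^2f\|\le B_{j-1}$.

Comparing the two extreme values of $\theta$ at level $j-1$ gives $4\ell_j^2\|\nabla p_\pm\|\le G_{j-1}$. Thus the derivatives of $\nabla_yf$ in $(t,t')$ are $O(G_{j-1})$. The first and second derivatives of $f$ in $(t,t')$ are $O(H_j)=O(k\ell_j^2)$. By the chain rule, the Hessian of $f$ in $(z,z')$ has norm $O(k)$, and we may take
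$$G_j=G_{j-1}+Ck\ell_j,\qquad B_j=B_{j-1}+C(G_{j-1}/\ell_j+k).$$
The scales $\ell_j$ grow geometrically, so $G_j\le G_0+Ck\ell_j$ and $B_k\le B_0+C(G_0/\ell+k^2)$.

The same convex combination shows that each level adds at most $CkD$ to the bound on $|\operatorname{tr}\nabla_\zeta^2f|$. Including the quadratic part of $V$ gives (C.2). ∎

### B.4 Proof of Property (C.3)

We first show that
$$\|u-\alpha\nabla\tau_\omega(u)\|\ge\tfrac14\qquad\text{if }\alpha\ge4\text{ and }\tau_\omega(u)\le\tfrac12.\tag{7}$$
Write $s=\sqrt{1+\|u\|^2}$ and $\tau=\tau_\omega(u)$. Then $\nabla\tau_\omega(u)=\omega/s-\tau u/s^2$, and
$$\Bigl\langle\frac us-\omega,\;u-\alpha\nabla\tau_\omega(u)\Bigr\rangle=(1-\tau)s-\frac1s+\frac\alpha s\Bigl(1-\tau^2-\frac\tau{s^2}\Bigr).$$
If $|\tau|\le1/2$, the last bracket is at least $1/4$, so the right side is at least $1/2$. If $\tau<-1/2$, the bracket is nonnegative and $(1-\tau)s-1/s\ge1/2$. Since $\|u/s-\omega\|\le2$, (7) follows.

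The selection rule starts at level $k$. It passes to $(g_-,p_-)$ if $t\le1/3$, passes to $(g_+,p_+)$ if $t>1/2$, and otherwise selects nothing. In the first two cases, $g+\theta p$ equals $g_\pm+\theta'p_\pm+\mathrm{const}$ as a function of $y$, with $\theta'\ge0$. This gives the stated form of $g(\cdot,\zeta)$.

We prove the last assertion of (C.3) by induction on the level, for all potentials $\frac12\|\cdot\|^2-f$ with $f=g+\theta p$ and $\theta\ge0$. At level $0$ there is nothing to prove. At level $j$,
$$\partial_tf=a'(t)(f_+-f_-)+4\ell_j^2(1-a(t))p_-+\ell_j^2q'(t),\qquad\partial_{t'}f=4\ell_j^2a(t)p_++\theta a'(t').$$
Every term is nonnegative by (6). The gradient of the potential in $z$ is $\ell_j(u-\alpha\nabla\tau_\omega(u))$, where $u=z/\ell_j$ and $\alpha=\partial_tf/\ell_j^2$. The analogous formula holds for $z'$.

Suppose that $p<1$, so that $t'<1/2$. By (7), one of these two gradients has norm at least $\ell_j/4$ in each of the following cases:

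- $t\le1/3$ and $p_-(y)=1$;
- $1/3<t\le1/2$;
- $t>1/2$ and $p_+(y)=1$.

In every remaining case, the rule passes to a gadget with $p_\pm(y)<1$, and the induction hypothesis applies. ∎

### B.5 Proof of Property (C.4)

Suppose that level $j-1$ is $(T,\delta)$-hard, and consider an algorithm with $2T+1$ rounds at level $j$. Run it against the following substitute oracle. In rounds $1,\dots,T$, answer using the function $(y,z,z')\mapsto g_-(y)$. In rounds $T+1,\dots,2T$, answer using (5) with the term containing $p_+$ deleted. Consider four events in this run.

1. Some query in the first $T$ rounds has $y\in\operatorname{supp}p_-$. This has probability at most $\delta$.
2. Some query in the first $T$ rounds has $t\ge1/6$. These queries are independent of $\omega$, so (2) bounds the probability by $TMe^{-D/72}$.
3. Some query in rounds $T+1,\dots,2T$ has $y\in\operatorname{supp}p_+$. Given $(g_-,p_-,\omega)$, the run can be simulated with $T$ rounds of queries to $g_+$. The probability is therefore at most $\delta$.
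4. Some query has $t'\ge1/6$. All queries are independent of $\omega'$, so the probability is at most $(2T+1)Me^{-D/72}$.

If none of these events occurs, each substitute function agrees with $g$ near the point where it was queried. The true run then makes the same queries, and none lies in $\operatorname{supp}p$. Hence level $j$ is $\bigl(2T+1,\;2\delta+(3T+1)Me^{-D/72}\bigr)$-hard. Solving this recursion gives (C.4). ∎

## Appendix C. Proofs for the second lower bound

### C.1 The construction and the proof of Theorem 5

Let $D\ge C$ and $L\ge1$ be integers. Put $n=\lceil e^{D/10^5}\rceil$ and $r=24\sqrt D$.

Take layers $-L,\dots,L$, each with $n$ vertices. Join consecutive layers by a red and a blue perfect matching, all uniform and independent, keeping parallel edges. Join a source to every vertex of layer $-L$, and a sink $\star$ to every vertex of layer $L$. Place the source at $0\in\mathbb R^D$. Give every other vertex $v$ an independent uniform position $y_v$ on the sphere of radius $r$, and draw the edges as segments.

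Choosing a vertex of layer $-L$ and then following one colour gives a path of $2L+2$ segments from the source to the sink. There are $2n$ such paths. Let $m$ be the law of a uniform point on a uniform segment of a uniform path. Under $m$, all matching edges have the same weight, regardless of layer or colour.

Define a truncated Gaussian density $\psi$ by
$$\chi(x)=\Bigl(1-\bigl(\tfrac{\|x\|^2}{4D}-1\bigr)_+^3\Bigr)_+,\qquad\psi=\frac{\gamma\chi^D}Z .$$
The function $\chi$ equals $1$ for $\|x\|\le2\sqrt D$, so $3/4\le Z\le1$. It is concave on its support, which is the ball of radius $\sqrt{8D}<r/8$. Thus $\psi$ is $C^2$ and $1$-strongly log-concave.

We use two choices of weights: *light* weights $0<\eta=w\le1$, and *heavy* weights $\eta=1$, $w=e^{3D}$. The maze is the gadget
$$F=\gamma+\eta\,\psi*m+w\,\psi(\cdot-y_\star),\qquad g=\log\frac F\gamma,\qquad p(x)=\varphi\Bigl(\frac{\|x-y_\star\|^2}D\Bigr).$$
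Here $\varphi$ is a fixed smooth nonincreasing function, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. The target is $\pi=F/(1+\eta+w)$.

**Lemma 9 (maze construction).** *The maze has the following properties.*

**(M.1)** *(smoothness) $g\le CD$, $\|\nabla g\|\le C\sqrt D$ and $\|\nabla^2g\|\le CD$. Also, $\|\nabla p\|\le C/\sqrt D$ and $\|\nabla^2p\|\le C/D$.*

**(M.2)** *(mass and mixing) $\pi\{p=1\}\ge(1-\frac1{2D})\frac w{1+\eta+w}$, and $\pi$ has Poincaré constant at most $CDL^2$.*

**(M.3)** *(stability under tilting) For heavy weights and every $\theta\ge0$, the measure $\nu=Fe^{\theta p}dx$ satisfies*
$$\int_{\{p<1\}}h^2d\nu\le CDL^2\int\|\nabla h\|^2d\nu+\frac CD\int h^2d\nu.\tag{8}$$

**(M.4)** *(hardness) The maze is $\bigl(\lfloor L^2/D\rfloor,\;C(ML)^4e^{-cD}\bigr)$-hard.*

*Proof of Theorem 5.* Use light weights $\eta=w=\min\{1,K_0/2\}$. Then $\gamma\le(1+2\eta)\pi\le e^{K_0}\pi$, and $V$ is $\beta$-smooth with $\beta=CD$. Put $L=\lfloor c_1\sqrt\eta/(D\varepsilon)\rfloor$ for a small constant $c_1$.

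We may assume that $\eta/(D^3\varepsilon^2)$ exceeds a large constant, since otherwise the claimed bound is zero. Then $L^2\ge D$ and $M,L,1/\eta\le e^\Lambda$. For large $A$, the failure probability in (M.4) is at most $\eta/16$.

Suppose that a sampler uses fewer than $\lfloor L^2/D\rfloor$ rounds, and write $S=\operatorname{supp}p$. By (1) and (M.2), some realization has $\mu(S)\le\eta/16$ and $\pi(S)\ge\eta/4$. The function $h=\sqrt{d\mu/d\pi}$ has mean in $[0,1]$ under $\pi$, so
$$\frac\eta{16}\le\bigl(\sqrt{\pi(S)}-\sqrt{\mu(S)}\bigr)^2\le\int(h-1)^2d\pi\le2\operatorname{var}_\pi h\le CDL^2\,\mathsf{FI}(\mu\,\|\,\pi).$$
For small $c_1$, this forces $\mathsf{FI}(\mu\,\|\,\pi)>\beta\varepsilon^2$. A successful sampler therefore needs $\lfloor L^2/D\rfloor\gtrsim\eta/(D^3\varepsilon^2)$ rounds. ∎

### C.2 Proof of Property (M.1)

For $\|y\|\le r$ and $0<b\le e^{3D}$, write
$$u(x):=\frac{b\,\psi(x-y)}{\gamma(x)}=E(x)\,\chi(x-y)^D,\qquad E(x)=\frac bZe^{\langle x,y\rangle-\|y\|^2/2}.$$
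Where $u>0$, we have $E\le e^{CD}$, $\|\nabla\chi\|\le C/\sqrt D$ and $\|\nabla^2\chi\|\le C/D$. For $i=1,2$,
$$E\chi^{D-i}=E^{i/D}u^{1-i/D}\le C(1+u).$$
The product rule now gives
$$u\le e^{CD},\qquad\|\nabla u\|\le C\sqrt D\,(1+u),\qquad\|\nabla^2u\|\le CD\,(1+u).$$
These bounds survive averaging over $y\sim m$ and adding two such functions, up to a change of $C$. They therefore hold for $U=F/\gamma-1$, and the bounds on $g=\log(1+U)$ follow. The bounds on $p$ follow from the chain rule. ∎

### C.3 Proofs of Properties (M.2) and (M.3)

On the ball $\|x\|^2\le3D$ we have $\psi\ge\gamma$. By Chebyshev's inequality, this ball has Gaussian mass at least $1-1/(2D)$. This proves the mass bound.

For the Poincaré inequality, we use the usual decomposition of the variance of a mixture. Put
$$\mathcal E=\int\|\nabla h\|^2F,\qquad\bar h(y)=\int h(x)\psi(x-y)\,dx .$$
Both $\gamma$ and $\psi$ are $1$-strongly log-concave, so their Poincaré constants are at most $1$. For every real $h_0$, it follows that
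$$\int(h-h_0)^2F\le\mathcal E+\Bigl(\int h\gamma-h_0\Bigr)^2+\eta\int(\bar h-h_0)^2dm+w\bigl(\bar h(y_\star)-h_0\bigr)^2.\tag{9}$$

Parametrize each of the $2n$ paths by $[0,1]$, giving equal time to each segment. The speed is at most $8rL$. By Jensen's inequality, $\|\nabla\bar h(y)\|^2\le\int\|\nabla h\|^2\psi(\cdot-y)$. The squared oscillation of $\bar h$ along a path, averaged over the paths, is therefore at most
$$64r^2L^2\int\|\nabla\bar h\|^2dm\le CDL^2\mathcal E/\eta .$$
Moreover, $\psi\le\frac43\gamma$ gives $(\bar h(0)-\int h\gamma)^2\le\frac43\operatorname{var}_\gamma h\le\frac43\mathcal E$.

Every path contains both $0$ and $y_\star$. Choose $h_0=\bar h(0)$ for light weights and $h_0=\bar h(y_\star)$ for heavy weights. In both cases, (9) is at most $CDL^2\mathcal E$. This proves (M.2).

For (M.3), suppose that a finite measure $\nu$, once normalized, has Poincaré constant at most $CDL^2$ and gives mass at most $C/D$ to $\{p<1\}$. Then $\nu$ satisfies (8), because $h^2\le2(h-h_0)^2+2h_0^2$ with $h_0$ the mean of $h$. By (M.2), this applies to $F$.

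It also applies to $F\mathbf 1_{\{p>s\}}$ for $0<s<1$. Indeed, $\{p>s\}$ is a ball about $y_\star$ with radius between $\sqrt{3D}$ and $2\sqrt D$. On that ball,
$$w\psi(\cdot-y_\star)=\frac wZ\gamma(\cdot-y_\star)\ge e^D\gamma(0),\qquad\gamma+\psi*m\le\tfrac73\gamma(0).$$
So $F\mathbf 1_{\{p>s\}}$ is within a factor $2$ of a multiple of a Gaussian restricted to a ball. Its Poincaré constant is at most $2$ by the Holley–Stroock principle, and the relative mass of $\{p<1\}$ is at most $C/D$.

Finally, (8) is linear in $\nu$, and
$$Fe^{\theta p}=F+\int_0^1\theta e^{\theta s}F\mathbf 1_{\{p>s\}}\,ds .$$
This proves (M.3). ∎

### C.4 Proof of Property (M.4)

We first analyze a game on the graph. Initially, the vertices of layer $-L$ are *known*, meaning that an explorer has their positions. In each round, the explorer may *open* vertices that were known at the start of that round. Opening a vertex reveals the positions of its neighbours along matching edges, with multiplicity, and these neighbours become known. Layers and colours are not revealed. The explorer wins, and the game stops, when a vertex of layer $L$ becomes known.

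**Lemma 10 (exploration is diffusive).** *Let $L\ge2$. An explorer that opens at most $Q$ vertices in $T$ rounds wins with probability at most $12Q^2/n+6Qe^{-cL^2/T}$.*

*Proof.* We may assume that $4Q<n$ and that no vertex is opened twice. Expose matching edges and positions only when they are needed. Call a vertex *used* once it has been opened or is an endpoint of an exposed edge. Each opening exposes at most three edges, so at most $4Q$ vertices are used.

The far endpoint of a new edge is uniform among the vertices of its layer that are still unmatched in that matching. It is already used with probability at most $4Q/n$, and otherwise it is uniform among the unused vertices of the layer. At a total cost of $12Q^2/n$ in probability, we may therefore pass to the game in which every far endpoint is a uniform unused vertex.

In this game, regard the vertices of layer $-L$ as roots. The parent of any other known vertex is the vertex whose opening revealed it. This defines a forest of depth at most $T$. Suppose that a vertex strictly between layers $-L$ and $L$ was reached by a step $\xi\in\{\pm1\}$ in the layer index. Opening it exposes two edges with step $\xi$ and one with step $-\xi$. We present their endpoints to the explorer in uniformly random order.

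Call a vertex *marked* if it, or one of its ancestors, lies in layer $0$. To win, the explorer must expose an edge from a marked vertex to one of the layers $\pm L$. Until such an edge is exposed, opening a marked vertex reveals just three fresh independent uniform positions.

Modify the game once more, so that opening a marked vertex always creates three marked children with fresh positions. Their steps follow the rule above, and their layer indices may be any integers. The two games can be coupled until a marked vertex in the modified game has index $\pm L$.

In the modified game, the choice of which child of a marked vertex reverses direction has no effect on anything the explorer sees. We may make all these choices after the exploration has ended, independently and uniformly. Fix the resulting forest, and consider the path to a marked vertex from its first marked ancestor, which lies in layer $0$. Let $\xi_0$ be the step into that ancestor and let $\xi_1,\dots,\xi_s$ be the subsequent steps, where $s\le T$. Each step repeats the previous one with probability $2/3$. Hence
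$$\sum_{i=1}^s\Bigl(\xi_i-\frac{\xi_{i-1}}3\Bigr)=\frac23\sum_{i=1}^s\xi_i+\frac{\xi_s-\xi_0}3$$
is a martingale with increments bounded by $4/3$. By Azuma's inequality, $|\sum_{i=1}^s\xi_i|\ge L$ has probability at most $2e^{-cL^2/T}$. A union bound over at most $3Q$ marked vertices completes the proof. ∎

We now reduce oracle queries to this game. Put $T=\lfloor L^2/D\rfloor$. We may assume that $T\ge1$, so $L\ge2$. There are at most $4Ln$ random positions. By (2), except with probability $(4Ln)^2e^{-D/2^{15}}$,
$$|\langle y_v,y_{v'}\rangle|\le r^2/128\qquad\text{for all }v\ne v'.\tag{10}$$

Say that $x$ *touches* $v$ if $\|x\|\le2r$ and $\langle x,y_v\rangle\ge r^2/4$. Under (10), we have three facts.

- A point touches at most $128$ vertices. Indeed, if it touches $s$ vertices, then Cauchy–Schwarz gives $sr^2/4\le2r^2\sqrt{s+s^2/128}$.
- A point within distance $r/8$ of an edge not incident to the source touches an endpoint of that edge. Its inner product with one endpoint is at least $r^2(\frac12-\frac1{256}-\frac18)$.
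- A point within distance $r/8$ of $y_\star$ touches $\star$. This includes every point of $\operatorname{supp}p$.

Given an algorithm, define an explorer as follows. For each query, it opens the vertices that the query touches and that were known at the start of the round, up to a maximum of $128$. It answers using the part of $F$ consisting of $\gamma$, the source edges and the exposed matching edges. It can do so because all matching edges have the same weight. It opens at most $Q=128MT$ vertices.

In this simulated run, condition on the graph and on the history before a round. The positions of the unknown vertices, including $\star$, are still independent and uniform. By (2), the probability that some query touches a vertex unknown at the start of its round is at most $4LnMTe^{-D/128}$.

Suppose that no such query occurs, that (10) holds, and that the explorer does not win. Since $\psi$ has support radius less than $r/8$, every omitted term of $F$ vanishes near the query being answered. All answers are then correct, so the true run coincides with the simulated one. No query touches $\star$, and so none lies in $\operatorname{supp}p$. The total failure probability is at most
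$$(4Ln)^2e^{-D/2^{15}}+4LnMTe^{-D/128}+\frac{12Q^2}n+6Qe^{-cL^2/T}\le C(ML)^4e^{-cD}.\qquad∎$$

### C.5 Proof of Corollary 6

Take $\eta=w=1$ and $D=\lceil A\log(M\kappa)\rceil$, so that $\gamma\le3\pi$. The Gaussian log-Sobolev inequality and (M.1) give
$$\mathsf{KL}(\mu\,\|\,\pi)\le\tfrac12\mathsf{FI}(\mu\,\|\,\gamma)+\log3\le\mathsf{FI}(\mu\,\|\,\pi)+CD .$$
An inequality $\mathsf{KL}\le\mathsf{FI}+b$, together with a Poincaré constant $P$, implies a log-Sobolev constant $O(1+(1+b)P)$ (Bakry, Gentil and Ledoux, 2014, Proposition 5.1.3). By (M.2), the constant here is $O(D^2L^2)$. After rescaling to smoothness $1$, it is $O(D^3L^2)$.

Choose $L=\lfloor c\sqrt{\kappa/D^3}\rfloor$. If $L^2<D$, the claim is trivial. Otherwise, with fewer than $\lfloor L^2/D\rfloor\gtrsim\kappa/D^4$ rounds, some realization has $\mu(\operatorname{supp}p)\le1/10$, whereas $\pi(\operatorname{supp}p)\ge1/4$. ∎

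## Appendix D. Proof of Theorem 7

If $K_0\le C_2D^4$, the result follows from Theorem 5. If $\varepsilon^2\ge c_2D^{-4}$, it follows from Theorem 3. Both proofs use a known Gaussian initialization with $\mu_0\le e^{K_0}\pi$. We may therefore assume that $K_0>C_2D^4$ and $\varepsilon^2<c_2D^{-4}$, where $C_2$ is large and $c_2$ is small.

Apply Lemma 8 to the maze with heavy weights. Set
$$\ell^2=A'D^3,\qquad L=\Bigl\lfloor\frac{c_3}{D^{3/2}\varepsilon}\Bigr\rfloor,$$
and let $k$ be the largest integer satisfying (4). We choose the universal constants in this order: $A'$ large, then $c_3$ small, and then $C_2,c_2$ so that $k\ge1$ and $L^2\ge D$. As before, $2^k\le e^\Lambda$ and $k\le D$. The dimension is $(2k+1)D=O(\Lambda^2)$.

By (M.1), the hypotheses of Lemma 8 hold with $G_0\lesssim\ell^2/\sqrt D$ and $B_0\lesssim\ell^2/D$. Properties (C.1) and (C.2) show that $\gamma\le e^{K_0}\pi$ and that $V$ is $\beta$-smooth with $\beta=CA'D^2$. Since $M,L,2^k\le e^\Lambda$, Properties (M.4) and (C.4) show, for large $A$, that the gadget is $(T,1/4)$-hard with
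$$T=2^k\bigl(\lfloor L^2/D\rfloor+1\bigr)-1\gtrsim\frac{K_0}{D^4}\cdot\frac1{D^4\varepsilon^2}.$$

Suppose that $\mathsf{FI}(\mu\,\|\,\pi)\le\beta\varepsilon^2$. By (C.3), the set $\{p<1\}$ is covered by
$$S_1=\{\|\nabla_\zeta V\|\ge\ell/4\},\qquad S_2=\{\zeta\text{ selects a maze and }p_\zeta(x)<1\}.$$
By (3) and (C.2),
$$\mu(S_1)\le\frac{16(\beta\varepsilon^2+CD^3)}{\ell^2}\le\frac CD+\frac C{A'}.$$

If $\zeta$ selects a maze, (C.3) shows that $\pi(\cdot\mid\zeta)$ is proportional to one of the measures in (M.3). Apply (8) to $h(\cdot,\zeta)$, where $h=\sqrt{d\mu/d\pi}$, and integrate over these $\zeta$. Each $\zeta$ selects at most one maze, so the errors do not accumulate over the $2^k$ copies:
$$\mu(S_2)\le CDL^2\int\|\nabla_xh\|^2d\pi+\frac CD\le CA'c_3^2+\frac CD .$$

With our choice of constants, $\mu\{p<1\}\le1/2$. Thus a successful sampler has $\mu(\operatorname{supp}p)\ge1/2$ for every realization. By (1), it uses at least $T\gtrsim K_0/(\varepsilon^2\Lambda^8)$ rounds. ∎

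## Appendix E. Proof of Proposition 2

Divide a time block $[0,1/10]$ into $J=\lceil C_3(1+d/\varepsilon^2)\rceil$ equal cells, and let $t_-$ be the left endpoint of the cell containing $t$. For a Brownian motion $W$, define
$$X_t^0=X_0,\qquad X_t^{i+1}=X_0-\int_0^t\nabla V(X^i_{s_-})\,ds+\sqrt2\,W_t .$$
Each iteration costs one round of $J$ queries. Put $X=X^I$ with $I=1+\lceil\log J\rceil$, and start the next block at its endpoint. Let $\mu_t$ be the law of $X_t$.

Write $\Gamma=\|\nabla V(X_0)\|_{L^2}$. This is finite in the first block by the Donsker–Varadhan inequality, since smoothness gives $\mathbb E_\pi e^{\langle v,\nabla V\rangle}\le e^{\|v\|^2/2}$. The estimates below keep it finite in later blocks. By induction,
$$\sup_t\|X_t^{i+1}-X_t^i\|_{L^2}\le10^{-i}(\Gamma/10+\sqrt d).$$
It follows that $\|X_t^i-X_0\|_{L^2}\le\Gamma/9+2\sqrt d$ and $\mathbb E\|X_t-X^{I-1}_{t_-}\|^2\lesssim(\Gamma^2+d)/J$. The first of these bounds and (3) give $\Gamma^2\lesssim\mathsf{FI}(\mu_t\,\|\,\pi)+d$.

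On each cell, the drift is constant in time and independent of future Brownian increments. For such processes, the interpolation inequality of Balasubramanian et al. (2022) states that
$$\partial_t\mathsf{KL}(\mu_t\,\|\,\pi)\le-\tfrac34\mathsf{FI}(\mu_t\,\|\,\pi)+\mathbb E\|\nabla V(X_t)-\nabla V(X^{I-1}_{t_-})\|^2 .$$
For large $C_3$, the right side is at most $-\frac12\mathsf{FI}(\mu_t\,\|\,\pi)+\varepsilon^2/4$. Run $\lceil40K_0/\varepsilon^2\rceil$ blocks and output the process at a uniform random time. Integrating the inequality and using convexity of the Fisher information gives $\mathsf{FI}\le\varepsilon^2$. ∎
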